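# EXACT LEAST-SQUARES SOLUTION OF $m$ LINEAR INEQUALITIES IN $n$ UNKNOWNS IN $m^{1+\varepsilon}n^{O(1/\varepsilon)}$ EXPECTED REAL OPERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized method that computes an exact least-squares solution of any real system of $m$ linear inequalities in $n$ unknowns. For each fixed $\varepsilon\in(0,1]$, its expected number of arithmetic operations, comparisons and square roots is $m^{1+\varepsilon}n^{O(1/\varepsilon)}$, up to a constant depending on $\varepsilon$. The bound does not depend on the entries of the system. The method is a reduction to linear programs of size polynomial in $n$ and $\log m$, and the stated bound uses the recent solution of Smale's ninth problem for these programs. The main new tool is an elimination rule which predicts the inequalities that will next be found violated.

AMS Subject Classification: 65F20, 68W20, 90C20

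Key Words: Linear inequalities, Least-squares solution, Arithmetic complexity

## 1. INTRODUCTION

Let $A$ be a real $m\times n$ matrix and let $b\in R^m$. Following Han [8], we call $x$ a least-squares solution of $Ax\le b$ if it minimizes $\|(Ax-b)_+\|$, where the norm is Euclidean. For equations, the corresponding problem is solved exactly in $O(mn^2)$ operations, whatever the data. We ask how nearly this can be matched for inequalities.

Three approaches are available. The first is Han's Newton-type method, which was made cheaper by Bramley and Winnicka [2]. It is finite and very fast in practice, but Han's proof gives no bound on the number of iterations.

The second approach treats the problem, or its dual
$$\min\{\tfrac12\|z\|^2+b^Tz : A^Tz=0,\ z\ge0\},$$
as a convex quadratic program. The number of operations then depends on the length of the data [10]. Cui, Li and Miao [6] remove the dependence on everything except the integer constraint matrix.

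The third approach is multidimensional search. With it, Megiddo and Tamir [11] solve the dual in $O(m)$ operations for fixed $n$, but the constant is at least exponential in $n$.

For consistent systems the question has been answered. Clarkson [4] reduces such a system to a few systems whose size depends only on $n$, and these can now be solved in strongly polynomial time [12, 16]. His reduction needs the solution to be determined by about $n$ inequalities. A least-squares solution depends on every inequality that it violates, and there may be $m$ of them.

We show that, for $m\ge2$ and every integer $t$ with $1\le t\le\log_2m$, a least-squares solution can be found in an expected number
$$m^{1+1/t}\,(2n\log_2 m)^{O(t)}$$
of steps. A *step* is an exact real arithmetic operation, a comparison, a square root, a random choice, or the solution of one *small* linear program, meaning one of size polynomial in $n$ and $\log m$. By [12], the same bound holds when the work inside the small programs is counted. We know of no earlier bound for this problem that is independent of the data, subquadratic in $m$ and polynomial in $n$.

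As in Tardos's variable fixing [15], an approximate solution proves that some inequality is violated at the optimum, and that inequality can then be treated as an equation. If the optimal residuals have very different magnitudes, this settles only one inequality at a time, and the cost is quadratic in $m$. We therefore select a small working set and treat it exactly, by recursion. The selection ensures that the discovery of a violated inequality *outside* the working set yields progress on many other inequalities at once. Lemma 3.1 is the main reason that such a selection is possible.

Section 2 collects properties of the problem. Section 3 describes the method, and Section 4 shows how to solve its subproblems. The bound is proved in Section 5, and Section 6 contains remarks.

## 2. THE PROBLEM

Let $a_i^T$ be the $i$-th row of $A$, and put $r_i(x)=a_i^Tx-b_i$ and $z_i(x)=r_i(x)_+$. The recursion requires the more general problem
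$$\min_{x\in X}\ F(x):=q(x)+\tfrac12\sum_{i\in U}z_i(x)^2,\qquad q(x)=c^Tx+\tfrac12\|Bx-g\|^2+\text{const}. \tag{2.1}$$
Here $X$ is a nonempty polytope given by $p$ inequalities, which include upper and lower bounds on every variable. When a row is appended to $B$, we use an orthogonal transformation to keep the number of rows at most $n$. In discussing (2.1) we write $m=|U|$, and $F^*$ denotes the optimal value.

A *large* linear program is one with at most $n+1$ variables, all explicitly bounded, and $O(m+n+p)$ constraints. By Clarkson's method [4], it can be solved or declared infeasible with an expected number $O(n\log(2m+p))$ of scans of its constraints and of linear programs with $O(n^2)$ constraints.

**THEOREM 2.1** The least-squares problem for $Ax\le b$ reduces to (2.1), with $q=0$ and $X$ a box, by $O(n)$ large linear programs and $mn^{O(1)}$ further operations.

**PROOF:** Start with $d=0$, and always let $I=\{i: a_i^Td=0\}$. Minimize $\sum_{i\in I}a_i^Te$ subject to $Ae\le0$ and $\|e\|_\infty\le1$. If the minimum is negative, replace $d$ by $d+e$ and repeat. Each repetition lowers the rank of the row submatrix $A_I$, so there are at most $n$ of them.

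At the end, $a_i^Td<0$ for $i\notin I$. Moreover $A_Ie\le0$ implies $A_Ie=0$, because $A(e+\lambda d)\le0$ for large $\lambda$. If $x$ is a least-squares solution of $A_Ix\le b_I$, then $x+\lambda d$ is one of $Ax\le b$ as soon as it satisfies the inequalities outside $I$.

If $A_I=0$ or $I$ is empty, take $x=0$. Otherwise keep a maximal independent set of columns of $A_I$ and set the other variables to zero. In the remaining variables,
$$\mu:=\min_{\|x\|_\infty=1}\ \max_{i\in I}a_i^Tx$$
is positive, and it is found by at most $2n$ large linear programs. Comparison with $x=0$ shows that every least-squares solution satisfies $\mu\|x\|_\infty\le2\|b\|$. This gives the box. □

The next result is a quantitative form of the uniqueness of the optimal residual [8, Theorem 2.5].

**THEOREM 2.2** If $x^*$ solves (2.1) and $x\in X$, then
$$F(x)-F^*\ge\tfrac12\|B(x-x^*)\|^2+\tfrac12\sum_{i\in U}(z_i(x)-z_i(x^*))^2 .$$

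**PROOF:** For real $r$ and $\rho$ we have
$$\tfrac12r_+^2-\tfrac12\rho_+^2-\rho_+(r-\rho)-\tfrac12(r_+-\rho_+)^2=\rho_+(r_+-r)\ge0 .$$
Apply this to each residual, add the expansion of $q$ at $x^*$, and use $\nabla F(x^*)^T(x-x^*)\ge0$. □

We shall remove indices from $U$ in two ways. To *absorb* $i$ is to replace $\frac12z_i^2$ by $\frac12r_i^2$ and include this term in $q$, which appends the row $a_i^T$ to $B$. To *delete* $i$ is to omit its term.

**COROLLARY 2.3** Let $x\in X$, $\delta\ge0$ and $F(x)-F^*\le\frac12\delta^2$. The optimal value and the solution set of (2.1) are unchanged if we

(a) absorb any indices with $r_i(x)>\delta$, and

(b) delete any indices for which $r_i(x)<-2^n\delta$ and $a_i=B^Tu$ for some $u$ with $\|u\|\le2^n$.

**PROOF:** Let $x^*$ be a solution. By Theorem 2.2, $r_i(x^*)>0$ in case (a) and $r_i(x^*)<0$ in case (b). The new convex function $\tilde F$ therefore agrees with $F$ near $x^*$, so $x^*$ minimizes it on $X$.

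Let $\tilde x$ be any minimizer of $\tilde F$. Theorem 2.2, applied to $\tilde F$, gives $B\tilde x=Bx^*$, and $a_i^T\tilde x=a_i^Tx^*$ for the absorbed indices. All removed residuals thus have the same values at $\tilde x$ and $x^*$. Hence $F(\tilde x)=\tilde F(\tilde x)=F^*$. □

Now let $W\subset U$ be a *working set*. Put $V=U\setminus W$ and $G=q+\frac12\sum_{i\in W}z_i^2$. From the bounds on the variables we compute a number $\tau_0$ with $z_i\le\tau_0$ on $X$ for all $i$. The following relaxation charges only for the largest violation outside $W$:
$$\min\ \{G(x)+\tfrac12\tau^2:\ x\in X,\ \ 0\le\tau\le\tau_0,\ \ r_i(x)\le\tau\ \ (i\in V)\}. \tag{2.2}$$

**THEOREM 2.4** Let $(\hat x,\hat\tau)$ solve (2.2) and let $x^*$ solve (2.1). Then $F(\hat x)-F^*\le\frac12m\hat\tau^2$. If $\hat\tau>0$, there is an index $j\in V$ with $r_j(x^*)\ge\hat\tau/(m+1)$.

**PROOF:** Put $z_i^*=z_i(x^*)$ and $\tau^*=\max_{i\in V}z_i^*$, with $\tau^*=0$ if $V$ is empty. The pair $(x^*,\tau^*)$ is feasible for (2.2). Hence
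$$F^*\ge G(x^*)+\tfrac12\tau^{*2}\ge G(\hat x)\ge F(\hat x)-\tfrac12m\hat\tau^2 .$$
The optimality conditions of the two problems give
$$\nabla G(x^*)^T(\hat x-x^*)+\sum_{i\in V}z_i^*\,(r_i(\hat x)-z_i^*)\ge0,$$
$$\nabla G(\hat x)^T(x^*-\hat x)+\hat\tau(\tau^*-\hat\tau)\ge0 .$$
Since $G$ is convex, the sum of the two gradient terms is nonpositive. Adding the inequalities and using $r_i(\hat x)\le\hat\tau$, we obtain $\hat\tau^2\le(m+1)\hat\tau\tau^*$. □

## 3. THE METHOD

We first explain how the working set is chosen. For $a\in R^n$ and $0\le l\le n$, let
$$N_l(a)=\min\{\|u\|:\ B^Tu\text{ and }a\text{ agree in their first }l\text{ components}\},$$
with $N_l(a)=\infty$ if there is no such $u$. The *stage* of $a$ is the largest $l$ with $N_l(a)\le2^l-1$. It exists because $N_0(a)=0$. If the stage is $l<n$ and $u$ attains $N_l(a)$, the *key* of $a$ is the absolute value of component $l+1$ of $a-B^Tu$.

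Thus the stage counts the components of $a$ that can be eliminated with moderate multiples of the rows of $B$, and the key is the size of the next component. The stage and key of an index $i$ are those of $a_i$. Orthogonal transformations of $B$ do not change stages, and appending rows cannot lower them.

**LEMMA 3.1** Suppose that $a$ and $a'$ have the same stage $l<n$, and that the key of $a'$ is at most the key of $a$. After $a^T$ is appended to $B$, the stage of $a'$ is at least $l+1$.

**PROOF:** Let $u$ and $u'$ attain $N_l(a)$ and $N_l(a')$. The vectors $e=a-B^Tu$ and $e'=a'-B^Tu'$ vanish in their first $l$ components, and $e'_{l+1}=\lambda e_{l+1}$ for some $\lambda$ with $|\lambda|\le1$. So $a'$ agrees with
$$B^T(u'-\lambda u)+\lambda a$$
in its first $l+1$ components. The coefficient vector $(u'-\lambda u,\lambda)$ has norm at most $2(2^l-1)+1=2^{l+1}-1$. □

At stage $n$, Corollary 2.3 can remove an index whichever sign its residual has, and a different selection rule applies. We say that a set $S$ *covers* $i$ if $r_i=\sum_{h\in S}u_hr_h$, as affine functions, for some $u$ with $\|u\|\le1$. The following estimate is a form of the uniform sampling bound of Cohen et al. [5].

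**LEMMA 3.2** Let $S$ contain each member of an index set independently with probability $\pi>0$. The expected number of members not covered by $S$ is at most $2(n+1)/\pi$.

**PROOF:** Fix $S$. Let $P$ be the orthogonal projector onto the column space of the matrix with rows $(a_i^T,b_i)$, $i\in S$. Then
$$(1-P_{ii})\,r_i=\sum_{h\ne i}P_{ih}r_h,\qquad \sum_{h\ne i}P_{ih}^2=P_{ii}(1-P_{ii}).$$
So $S\setminus\{i\}$ covers $i$ whenever $P_{ii}\le\frac12$. The trace of $P$ is at most $n+1$, so at most $2(n+1)$ members of $S$ are not covered by the others.

The event $E_i$ that $S\setminus\{i\}$ does not cover $i$ is independent of the event $i\in S$. Hence $\pi\sum_i\Pr(E_i)\le2(n+1)$. Finally, $E_i$ occurs whenever $S$ does not cover $i$. □

We can now state the method. Fix an integer $R\ge2$. A problem (2.1) is said to be of *level* $\ell$ if $|U|<R^\ell$. For such a problem put
$$k=\left\lfloor \frac{R^{\ell-1}}{33(n+1)}\right\rfloor$$
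and repeat the following iteration while $U$ is nonempty. Here $m$ is the size of $U$ at the start of the iteration.

1. If $k=0$, let $W=\emptyset$. Otherwise build $W$ from two parts.
   - For each $l<n$, take the $k$ indices of stage $l$ with the smallest keys, or all of them if there are fewer.
   - Draw a set $S$ from the indices of stage $n$, with $\pi=1/(4k)$. Redraw until at most $32(n+1)k$ indices of stage $n$ are uncovered, and take the uncovered ones.
2. Find a solution $(\hat x,\hat\tau)$ of (2.2). If $\hat\tau=0$, return $\hat x$.
3. Put $\delta=\sqrt m\,\hat\tau$ and absorb every $i$ with $r_i(\hat x)>\delta$.
4. Put $\eta=\hat\tau/(2^{n+3}m^2)$ and find $\bar x\in X$ with $F(\bar x)-F^*\le\frac12\eta^2$ for the current function $F$.
5. Absorb every $i$ with $r_i(\bar x)>\eta$. Delete every $i$ that had stage $n$ at the start of the iteration and has $r_i(\bar x)<-2^n\eta$.

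If $U$ is empty, return a minimizer of $q$ on $X$.

By Theorem 2.4 and Corollary 2.3, the solution set never changes and the returned point belongs to it. The random choices affect only the amount of work. Since $|W|\le(33n+32)k$, we always have
$$|W|<R^{\ell-1}. \tag{3.1}$$

## 4. THE SUBPROBLEMS

We must carry out parts 2 and 4 of the iteration and treat the case $U=\emptyset$. For part 2 we use Clarkson's reweighting [4] and the following form of the $\epsilon$-net theorem [9]. Draw $O((d/\epsilon)\log(d/\epsilon))$ half-spaces from any distribution on finitely many half-spaces of $R^d$. With probability at least $\frac12$, every point lying in all the drawn half-spaces violates half-spaces of total probability at most $\epsilon$.

**LEMMA 4.1** Problem (2.2) can be solved in an expected number $O(n\log 2m)$ of rounds. Each round uses one large linear program, $m(n\log 2m)^{O(1)}$ operations, and one problem of the form (2.1) with index set $W$, with $n+1$ variables and with $p+O(n^3)$ constraints.

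**PROOF:** Let $d=n+1$, and give each $i\in V$ weight 1. In each round draw $O(n^3)$ indices in proportion to their weights, as required by the $\epsilon$-net theorem for $\epsilon=1/(3d)$. If $V$ is empty, draw none. Solve (2.2) with only the drawn indices in place of $V$. This is a problem of the form (2.1) in the variables $(x,\tau)$. Let $(x',\tau')$ be the solution found, and look for $x\in X$ with
$$Bx=Bx',\quad c^Tx\le c^Tx',\quad r_i(x)\le z_i(x')\ \ (i\in W),\quad r_i(x)\le\tau'\ \ (i\in V). \tag{4.1}$$
If such an $x$ exists, then $(x,\tau')$ is feasible for (2.2) and its value is at most that of $(x',\tau')$. It is therefore optimal, and we stop. Otherwise consider the indices $i\in V$ with $r_i(x')>\tau'$. If they carry at most a fraction $\epsilon$ of the weight, double their weights. Each round stops or doubles with probability at least $\frac12$.

Let $\omega$ be the optimal value of (2.2). Suppose that $(x',\tau')$ has value $\omega$. Then a solution of (2.2) also solves the sampled problem. By Theorem 2.2 it shares with $(x',\tau')$ the values of $Bx$, $\tau$ and $z_i$ for $i\in W$, and hence also the value of $c^Tx$. So it satisfies (4.1). Consequently, in a round that does not stop, $(x',\tau')$ has value less than $\omega$.

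The points of $X\times[0,\tau_0]$ with value less than $\omega$ form a convex set. This set misses the nonempty intersection of the half-spaces $r_i(x)\le\tau$, $i\in V$. By Helly's theorem it already misses the intersection of at most $d$ of them. Every doubling affects one of these indices. After $J$ doublings we therefore have
$$2^{J/d}\le m\,(1+1/(3d))^J ,$$
so $J\le3d\ln m$. □

For part 4 we use the ellipsoid method [3, Theorem 2.4]. Suppose that a convex body in $R^d$ contains a ball of radius $\rho_0$ and lies in a known ball of radius $\rho_1$, and that a convex function varies by at most $\Omega$ on it. After $O(d^2\log(\rho_1/(\rho_0\epsilon)))$ separations and gradient evaluations, the method has found a point of the body whose value is within $\epsilon\Omega$ of the minimum. We obtain suitable coordinates by the construction of Betke and Henk [1].

**LEMMA 4.2** Part 4 can be carried out with $2n$ large linear programs and $(m+p)(2n\log 2m)^{O(1)}$ operations.

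**PROOF:** Part 3 does not change $F(\hat x)$. After it we have $F(\hat x)-F^*\le\frac12\delta^2$, and $z_i(\hat x)\le\delta$ for all $i\in U$. Define
$$D=\{x\in X:\ r_i(x)\le2\delta\ (i\in U),\ \ \|B(x-\hat x)\|_\infty\le\delta,\ \ \nabla q(\hat x)^T(x-\hat x)\le\tfrac12m\delta^2\}.$$
This polytope contains $\hat x$. It also contains every solution $x^*$, by Theorem 2.2 and because $q(x^*)\le F(\hat x)\le q(\hat x)+\frac12m\delta^2$. On $D$ we have
$$F(x)\le q(\hat x)+\tfrac12m\delta^2+\tfrac12n\delta^2+2m\delta^2\le F^*+3(m+n)\delta^2 .$$
It is thus enough to minimize $F$ on $D$ to a relative accuracy $\epsilon$ with $\log(1/\epsilon)=O(n+\log m)$.

We construct a basis $e_1,\dots,e_n$. For $l=1,\dots,n$ choose $u_l\ne0$ orthogonal to $e_1,\dots,e_{l-1}$. Two linear programs give a point $v\in D$ that maximizes $|u_l^T(v-\hat x)|$. If the maximum is positive, put $e_l=v-\hat x$. Otherwise put $e_l=u_l$ and call $l$ flat.

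For $x=\hat x+\sum_l\xi_le_l$ in $D$ we have
$$u_l^T(x-\hat x)=\xi_l\,u_l^Te_l+\sum_{h>l}\xi_h\,u_l^Te_h .$$
By downward induction, $\xi_l=0$ for flat $l$, and $|\xi_l|\le1+\sum_{h>l}|\xi_h|\le2^{n-l}$ for the other $l$. In the coordinates that are not flat, $D$ therefore contains the unit simplex and lies in a cube of half-width $2^n$. The ellipsoid method applies with $\rho_1/\rho_0=2^{O(n)}$. In dimension one we use bisection, and in dimension zero there is nothing to do. □

It remains to minimize $q$ on $X=\{x: Cx\le h\}$. This program has few constraints, but it must be solved exactly, with an amount of work independent of its data. We reduce it to linear programming.

Let $N=2p$. Let $Y$ be the set of all $y=(s,\lambda)\ge0$ in $R^N$ such that, for some $x$,
$$s=h-Cx,\qquad \nabla q(x)+C^T\lambda=0 .$$
Because $C$ has full column rank, $x$ is an affine function of $y$. We can therefore write $Y=\{y\ge0:Ey=f\}$, where $E$ has independent rows.

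Put $\gamma(y)=s^T\lambda$. Every $y\in Y$ with $\gamma(y)=0$ yields a solution. Such a point exists, and the smallest face of $Y$ containing it has a vertex. We may thus fix a vertex $y^*=(s^*,\lambda^*)$ with $\gamma(y^*)=0$. For $y,y'\in Y$ we have $(s'-s)^T(\lambda'-\lambda)=\|B(x'-x)\|^2$, and so
$$\gamma(y')=\gamma(y)+\nabla\gamma(y)^T(y'-y)+\|B(x'-x)\|^2, \tag{4.2}$$
$$\gamma(y)=\|B(x-x^*)\|^2+\lambda^Ts^*+s^T\lambda^* . \tag{4.3}$$

**LEMMA 4.3** Given $y\in Y$ with $\gamma(y)>0$, we can find an index $i$ with $y_i>4Ny_i^*$ by $N^{O(1)}$ operations and linear programs of size $O(N)$.

**PROOF:** Put $K=4N$ and $\gamma_0=\gamma(y)$. Choose $i$ with $s_i\lambda_i\ge\gamma_0/p$, and let
$$Y'=\{y'\in Y:\ \lambda_i'\ge\lambda_i/K,\ \ \|B(x'-x)\|_\infty\le\sqrt{\gamma_0}\}.$$
Run the Frank–Wolfe method [7] from $y^0=y$. That is, let $w^j$ minimize $\nabla\gamma(y^j)^Tw$ on $Y'$, and put $y^{j+1}=y^j+\theta_j(w^j-y^j)$ with $\theta_j=2/(j+2)$. The minimum exists because the linear objective is nonnegative.

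If $y^*\in Y'$, then (4.2) gives
$$\nabla\gamma(y^j)^T(w^j-y^j)\le\nabla\gamma(y^j)^T(y^*-y^j)\le-\gamma(y^j),$$
and hence $\gamma(y^{j+1})\le(1-\theta_j)\gamma(y^j)+4n\gamma_0\theta_j^2$. In that case $\gamma(y^j)\le16n\gamma_0/(j+2)$ by induction.

Stop at $j=16npK^2$. If $\gamma(y^j)\ge\gamma_0/(pK^2)$, then $y^*\notin Y'$. By (4.3), $y^*$ satisfies the second condition defining $Y'$, so $\lambda_i^*<\lambda_i/K$. Otherwise (4.3) gives
$$s_i^*\le\frac{\gamma(y^j)}{\lambda_i^j}<\frac{\gamma_0}{pK\lambda_i}\le\frac{s_i}{K}.\qquad\square$$

The next lemma limits how often a ratio of vertex coordinates can be squared. It plays the role that bounds on geometrically decreasing sequences play in Radzik's analysis of Newton's method [13]. The counting argument is of the kind used by Strassen [14].

**LEMMA 4.4** Let each of $\rho_1,\dots,\rho_L$ have the form $\alpha/\beta$ or $\alpha/(2N\beta)$, where $\alpha$ and $\beta$ are positive coordinates of vertices of $Y$. If $\rho_1\ge2$ and $\rho_{j+1}\ge\rho_j^2$ for all $j<L$, then $L=O(N^2\log N)$.

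**PROOF:** By Cramer's rule, $\rho_j$ is the value of a quotient $P_j/Q_j$ of integer polynomials in the $\nu\le N(N+1)$ entries of $E$ and $f$, with $Q_j$ nonzero at the data. These polynomials have degree at most $2N$, and the absolute values of the coefficients of each sum to at most $H=2N(N!)^2$.

For $J\subset\{1,\dots,L\}$ let $M_J=\prod_{j\in J}P_j\prod_{j\notin J}Q_j$. Apart from a common nonzero factor, its value is $\prod_{j\in J}\rho_j$. List the sets $J$ in binary order. The ratio of consecutive values has the form $\rho_j/(\rho_1\cdots\rho_{j-1})$, which is at least 2 by induction on $j$.

The $2^{2^L}$ sums of subfamilies of the $M_J$ therefore have distinct values, and so they are distinct polynomials. Each has degree at most $2NL$ and integer coefficients of absolute value at most $(2H)^L$. Counting such polynomials gives
$$2^L\le(2NL+1)^\nu\,\log_2\!\big(2(2H)^L+1\big),$$
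which implies the claim. □

**THEOREM 4.5** A minimizer of $q$ on $X$ can be found by $p^{O(1)}$ operations and linear programs of size $O(p)$.

**PROOF:** We keep a vector $u\ge2y^*$ of positive upper bounds, and an earlier value $w$ of $u$. All components of both are initially infinite. To *restart* is to set $w=u$.

In each round put $v_i=u_i^2/w_i$, with $v_i=\infty$ if $u_i=\infty$. Find a vertex $y$ of $Y$ that minimizes $\sum_iy_i/v_i$. (An optimal point is converted to an optimal vertex by elimination.) Then apply the first of the following rules that fits.

- If the minimum exceeds $N$, restart.
- If $\gamma(y)=0$, stop.
- Otherwise obtain $i$ from Lemma 4.3 and replace $u_i$ by $y_i/(2N)$. If $w_i$ was infinite, restart as well.

An update preserves $u\ge2y^*$. Since $y_i\le Nv_i$, the new $u_i$ is at most $v_i/2$. In particular $u$ never increases. Let $L$ denote the bound of Lemma 4.4.

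Between restarts, each update of $u_i$ changes the ratio $\rho=w_i/u_i\ge1$ to at least $2\rho^2$. By Lemma 4.4 there are at most $NL$ such updates between consecutive restarts.

There are at most $N$ restarts under the last rule. At a restart under the first rule, some index $i$ has $y_i^*>v_i$, that is,
$$w_i/y_i^*>(u_i/y_i^*)^2 .$$
Charge the restart to this index. Here $w_i$ is at most the value that $u_i$ had at any earlier restart. Hence the ratios $u_i/y_i^*\ge2$ at the restarts charged to $i$, read backwards, satisfy the hypothesis of Lemma 4.4. There are at most $L$ of them. The total number of rounds is therefore $O(N^2L^2)$. □

## 5. FINITE CONVERGENCE

We measure progress by
$$\Phi=\sum_{i\in U}\big(n+1-\text{stage of }i\big).$$
Every term is at least 1, and $\Phi$ never increases. For a problem of level $\ell$, its initial value is at most $(n+1)R^\ell$.

**LEMMA 5.1** Every iteration that does not return absorbs at least one index. If $k\ge1$, then, whatever has happened before, an iteration returns or lowers $\Phi$ by at least $k$ with probability at least $\frac12$.

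**PROOF:** Fix a solution $x^*$. If the iteration does not return, Theorem 2.4 gives an index $j\notin W$ with
$$r_j(x^*)\ge\hat\tau/(2m)>2\eta .$$
If $j$ is not absorbed in part 3, then $r_j(\bar x)>\eta$ by Theorem 2.2, and it is absorbed in part 5. This proves the first statement.

Now let $k\ge1$. Let $T$ consist of the $k$ indices of stage $n$ with the largest values of $|r_i(x^*)|$, or of all of them if there are fewer. This set is determined before $S$ is drawn. A draw meets $T$ with probability at most $\frac14$. By Lemma 3.2 and Markov's inequality, a draw is rejected with probability at most $\frac14$. So the accepted set $S$ misses $T$ with probability at least $\frac12$. Assume that it does, and that the iteration does not return.

Suppose first that $j$ had stage $l<n$. Since $j\notin W$, the working set contains $k$ indices of stage $l$ whose keys are at most the key of $j$. The row $a_j^T$ is appended to $B$ during the iteration. By Lemma 3.1, each of these $k$ indices either reaches a higher stage or leaves $U$.

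Suppose next that $j$ had stage $n$. Since $j\notin W$, it is covered by $S$, and so $r_j(x^*)^2\le\sum_{h\in S}r_h(x^*)^2$. Hence some $h\in S$ has $|r_h(x^*)|\ge\hat\tau/(2m^2)$. As $h\notin T$, the set $T$ has exactly $k$ members, and every $i\in T$ satisfies
$$|r_i(x^*)|\ge\hat\tau/(2m^2)>2^{n+1}\eta .$$
For an index of stage $n$, Theorem 2.2 gives
$$|r_i(\bar x)-r_i(x^*)|\le2^n\|B(\bar x-x^*)\|\le2^n\eta .$$
Thus $|r_i(\bar x)|>2^n\eta$ for all $i\in T$, and all of $T$ has left $U$ by the end of the iteration.

In both cases $\Phi$ falls by at least $k$. □

We can now prove the main result. Steps are counted as in Section 1, so that a small linear program is one step.

**THEOREM 5.2** There is an absolute constant $c_0$ with the following property. Let $A$ be any real $m\times n$ matrix with $m\ge2$, let $b\in R^m$, and let $t$ be an integer with $1\le t\le\log_2m$. The method returns an exact least-squares solution of $Ax\le b$ after an expected number of steps that is at most
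$$m^{1+1/t}\,(2n\log_2m)^{c_0t}.$$

**PROOF:** Apply Theorem 2.1, and take $R=\lfloor m^{1/t}\rfloor+1$. The resulting problem is of level $t$. By (3.1), a problem of level $\ell$ generates in Lemma 4.1 only problems of level $\ell-1$, which we solve recursively. At level 0 the set $U$ is empty. Every problem that arises has at most $n+t$ variables and $p=O(t(n+t)^3)$. In particular, the linear programs of Theorem 4.5 are small.

Consider a problem of level $\ell\ge1$ with $n'$ variables. If $k=0$, then $|U|<33(n'+1)R$, and every iteration that does not return absorbs an index. If $k\ge1$, then $k\ge R^{\ell-1}/(66(n'+1))$, so $\Phi$ can fall by $k$ at most $66(n'+1)^2R$ times. In either case Lemma 5.1 bounds the expected number of iterations by $O(n'^2R)$.

Stages, keys and the covering test take $n'^{O(1)}$ operations per index, once the rows in $S$ have been reduced to triangular form. The smallest keys are found by sorting, and the expected number of draws of $S$ is less than 2. The rest of the work is bounded by Lemmas 4.1 and 4.2, Theorem 4.5 and Clarkson's bound for large linear programs.

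Let $T_\ell$ be the supremum of the expected costs of the problems of level $\ell$ that can arise. The preceding bounds on the cost of an iteration hold conditionally on all earlier events. Hence there is a fixed power $\Lambda$ of $2n\log_2m$ such that
$$T_0\le\Lambda,\qquad T_\ell\le\Lambda R\,(T_{\ell-1}+R^\ell).$$
By induction, $T_\ell\le(2\Lambda R)^{\ell+1}$. Since $R\le2m^{1/t}$, we obtain $T_t\le(4\Lambda)^{t+1}m^{1+1/t}$. □

To count the work inside the small programs, we use the solution of Smale's ninth problem [12]; see also [16]. It states that the consistency of a real system of linear inequalities can be decided with a number of arithmetic operations and comparisons polynomial in its numbers of rows and columns. A solution is then found by turning inequalities into equations one at a time. A linear program is solved through its combined primal and dual system, as in [8, Section 5]. This is our only use of [12].

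**COROLLARY 5.3** For each fixed $\varepsilon\in(0,1]$, a randomized method computes an exact least-squares solution of any real system $Ax\le b$ in an expected number
$$O_\varepsilon\big(m^{1+\varepsilon}n^{O(1/\varepsilon)}\big)$$
of arithmetic operations, comparisons and square roots. If $n=m^{o(1)}$, an expected number $m^{1+o(1)}$ of these operations suffices.

**PROOF:** Each small program costs $(2n\log_2m)^{O(1)}$ operations, which only changes $c_0$. For the first claim take $t=\lceil2/\varepsilon\rceil$. If this exceeds $\log_2m$, then $m$ is bounded in terms of $\varepsilon$ and we take $t=1$. For the second claim take $t=\big\lceil(\log m/\log(2n\log_2m))^{1/2}\big\rceil$. □

## 6. REMARKS

An equation is equivalent to two inequalities in the least-squares sense, because $r^2=r_+^2+(-r)_+^2$. Positive weights can be absorbed into the rows. Corollary 5.3 therefore also covers weighted mixed systems of equations and inequalities. Examples are asymmetric least-squares regression and the linear support vector machine with squared hinge loss. The proof does not cover the $\ell_1$ or Huber loss, since Theorem 2.4 uses the quadratic form of the penalty.

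The result concerns exact real arithmetic with square roots. We have not bounded the lengths of the intermediate numbers for rational data. The exponents of $n$ are large and we have made no numerical tests, so the method is not offered as a practical replacement for Han's.

Each level of the recursion loses a factor polynomial in $n$ and $\log m$, and this is the source of the factor $m^\varepsilon$. We do not know whether $m\,n^{O(1)}$ operations suffice, as they do for equations.

## REFERENCES

[1] Betke, U. and Henk, M., *Approximating the volume of convex bodies*, Discrete Comput. Geom. 10 (1993) pp. 15–21.

[2] Bramley, R. and Winnicka, B., *Solving linear inequalities in a least squares sense*, SIAM J. Sci. Comput. 17 (1996) pp. 275–286.

[3] Bubeck, S., *Convex optimization: algorithms and complexity*, Found. Trends Mach. Learn. 8 (2015) pp. 231–357.

[4] Clarkson, K.L., *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM 42 (1995) pp. 488–499.

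[5] Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R. and Sidford, A., *Uniform sampling for matrix approximation*, Proc. ITCS (2015) pp. 181–190.

[6] Cui, B., Li, H. and Miao, X., *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465 (2026).

[7] Frank, M. and Wolfe, P., *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3 (1956) pp. 95–110.

[8] Han, S.-P., *Least-squares solution of linear inequalities*, MRC Technical Summary Report 2141, University of Wisconsin–Madison, 1980.

[9] Haussler, D. and Welzl, E., *ε-nets and simplex range queries*, Discrete Comput. Geom. 2 (1987) pp. 127–151.

[10] Kozlov, M.K., Tarasov, S.P. and Khachiyan, L.G., *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl. 20 (1979) pp. 1108–1111.

[11] Megiddo, N. and Tamir, A., *Linear time algorithms for some separable quadratic programming problems*, Oper. Res. Lett. 13 (1993) pp. 203–211.

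[12] OpenAI, preprint resolving Smale's ninth problem (2026), as cited in [16, Section 1.2].

[13] Radzik, T., *Newton's method for fractional combinatorial optimization*, Proc. FOCS (1992) pp. 659–669.

[14] Strassen, V., *Polynomials with rational coefficients which are hard to compute*, SIAM J. Comput. 3 (1974) pp. 128–149.

[15] Tardos, É., *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res. 34 (1986) pp. 250–256.

[16] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390 (2026).
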